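\documentclass[11pt,reqno,tbtags]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\XF}{\mathfrak{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Leighton--Shor lower bound for arbitrary metric spaces]{Leighton--Shor lower bound for arbitrary metric spaces,\\ with applications to asymptotic disintegrability\\ and average-case statistical bounds}
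\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that no two-dimensional space is better than the unit square for minimax matching. If a probability measure on a separable metric space gives mass at most $\Lambda t^2$ to every ball of radius $t$, then its expected $\infty$-Wasserstein distance from the empirical measure of $n$ i.i.d.\ points is at least $c(\ln n)^{3/4}/\sqrt{\Lambda n}$, where $c>0$ is an absolute constant. This is the Leighton--Shor rate of the square, obtained with no Euclidean structure, doubling condition or Poincar\'e inequality. We also determine, for every metric probability space, how many sample points are needed for the balls of radius $r$ around them to carry a disintegration of the measure. Up to absolute constant factors in the sample size and the radius, the answer is the squared mean of an explicit Gaussian supremum. The same quantity governs the bounds of Fill and MacDonald on integration error in terms of averaged local Lipschitz constants. This proves, in quantitative form, their conjecture that average-case approximability and asymptotic disintegrability are equivalent. As applications, we characterise the spaces with these properties and find the best and worst possible rates among connected Ahlfors regular spaces of each integer dimension.
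\end{abstract}

\maketitle

\section{Introduction}

The Leighton--Shor theorem is one of the central results on random matchings. Let $\mu$ be a Borel probability measure on a metric space $(\XF,d)$, let $X_1,X_2,\dots$ be i.i.d.\ with law $\mu$, and put $\hat\mu_n:=n^{-1}\sum_{i=1}^n\delta_{X_i}$. The distance $W_\infty(\mu,\hat\mu_n)$ is the least $r$ such that $\mu$ can be transported to $\hat\mu_n$ without moving any mass further than $r$. When $\mu$ is uniform on $[0,1]^D$, its typical order is
\begin{equation}\label{eq:omega}
\omega_D(n):=\begin{cases} n^{-1/2}&\text{if $D<2$,}\\ (\ln n)^{3/4}\,n^{-1/2}&\text{if $D=2$,}\\ (\ln n/n)^{1/D}&\text{if $D>2$.}\end{cases}
\end{equation}
The case $D=2$ is due to Shor and Leighton \cite{shor,LS}, and the case $D\geq3$ to Shor and Yukich \cite{SY}. The upper bounds extend to densities bounded away from $0$ and $\infty$ on Lipschitz domains \cite{GS} and on closed manifolds \cite{GGHS}.

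Two of the three lower bounds have causes that are present in any space of the given dimension: the central limit theorem when $D<2$, and the largest gap in the sample when $D>2$. The exponent $3/4$ looks different. Its proofs build a planar curve that encloses too many sample points by repeatedly attaching thin triangles, and Pythagoras' theorem controls the length of the curve (see \cite{shor} and \cite[Chapter 4]{talagrand}). A two-dimensional metric space need not contain any bi-Lipschitz copy of a planar set of positive area, and the largest gap yields only the exponent $1/2$. One may therefore ask whether some other two-dimensional geometry allows a better matching than the plane does.

The question has a statistical meaning, which comes from the work of Fill and MacDonald \cite{FM}. Write $B(x,r)$ for the closed ball. They call $(\XF,d,\mu)$ \emph{$(n,\epsilon,r)$-disintegrable} if, with probability at least $1-\epsilon$, one can write $\mu=n^{-1}\sum_{i=1}^n\mu_i$ with each $\mu_i$ a probability measure on $B(X_i,r)$. This is the event $W_\infty(\mu,\hat\mu_n)\leq r$. They call the space \emph{$(n,\epsilon,r)$-average-case approximable} if, on an event of probability at least $1-\epsilon$,
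\begin{equation}\label{eq:avg}
\bigg|\int f\,d\mu-\int f\,d\hat\mu_n\bigg|\leq \frac rn\sum_{i=1}^n\|f\|_{\mathrm{Lip},B(X_i,r)}\quad\text{for all Lipschitz $f:\XF\to\RB$},
\end{equation}
where $\|f\|_{\mathrm{Lip},B}$ is the Lipschitz constant of $f$ on $B$. Either property holds \emph{asymptotically} if it holds for all large $n$ with some $\epsilon(n),r(n)\to0$. The first property implies the second, with the same parameters \cite[Proposition 3.8]{FM}. Since $f$ may depend on the sample, \eqref{eq:avg} bounds the generalisation error of a fitted model by its average sensitivity near the training data.

Fill and MacDonald make two conjectures \cite[Section 6]{FM}. The first is that compact connected $D$-dimensional manifolds admit the radius $O((\ln n/n)^{1/\max\{2,D\}})$. For closed manifolds with $D\geq3$ this is the rate of \cite{GGHS}, whereas on the square it is ruled out by \cite{LS}. That leaves open whether \emph{any} two-dimensional space admits this radius, even for the weaker property \eqref{eq:avg}. The second conjecture is that the two asymptotic properties are equivalent. We answer the former question in the negative and prove the latter conjecture.

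We now describe the results in the order in which they are proved. Throughout, $\XF$ is a Polish space, $d$ is a compatible metric which need not be complete, and $c,C$ are positive absolute constants whose values may change from line to line. (Any separable metric space may be replaced by its completion in statements about $W_\infty$.)

In Section \ref{sec:gauss} we attach to each space and each $r>0$ a number $\Gamma(r)\in(0,\infty]$. Roughly, it is the expected maximum, over sets at resolution $r$, of the white noise in the set divided by the mass of its boundary layer. Theorem \ref{thm:gauss}, summarised next, shows that $\Gamma(r)^2$ is the sample size required for either property.

\begin{theorem}\label{thm:introgauss}
If $(\XF,d,\mu)$ is $(n,\frac1{10},r)$-average-case approximable, then $n\geq c\,\Gamma(4r)^2$. Conversely, it is $(n,2e^{-cn/\Gamma(r)^2},8r)$-disintegrable for all $n$ and $r$.
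\end{theorem}

In Section \ref{sec:appl} we draw two consequences (Theorems \ref{thm:equiv} and \ref{thm:connected}).

\begin{theorem}\label{thm:introequiv}
For every space $(\XF,d,\mu)$:
\begin{enumerate}
\item[{\rm(i)}] If it is $(n,\frac1{10},r)$-average-case approximable, then it is $(m,2e^{-cm/n},32r)$-disintegrable for every $m$.
\item[{\rm(ii)}] It is asymptotically average-case approximable if and only if it is asymptotically disintegrable, and this happens exactly when the completion of $\supp\mu$ is compact and connected.
\end{enumerate}
\end{theorem}

Section \ref{sec:two} contains the principal result, Theorem \ref{thm:main}.

\begin{theorem}\label{thm:intromain}
Suppose that $\mu(B(x,t))\leq\Lambda t^2$ for all $x\in\XF$ and $t>0$. Then for every $n$,
\[
\EB\,W_\infty(\mu,\hat\mu_n)\geq c\,\frac{(\ln n)^{3/4}}{\sqrt{\Lambda n}}.
\]
The same lower bound holds for every $r$ such that the space is $(n,\frac1{10},r)$-average-case approximable.
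\end{theorem}

The square shows that this is best possible. In the proof, the curves of the planar argument are replaced by level sets of a randomly perturbed distance function. The main difficulty is that, in a general space, displacing a level set need not sweep out a predictable amount of mass. We overcome it by using the noise itself to select a set whose perimeter cannot be greatly reduced at finer scales. We then add up the contributions of the different scales by means of an estimation problem.

Section \ref{sec:rates} gives the resulting rates and compares them with the literature, and Section \ref{sec:concl} lists what remains open.

\section{The Gaussian criterion for disintegrability}\label{sec:gauss}

We begin with finite spaces. Let $(Z,d)$ be a finite metric space with a probability measure $\nu$ that charges every point, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu)$. \emph{White noise} is the standard Gaussian vector $\xi$ of $L^2(\nu)$; thus $\xi(z)=g_z/\sqrt{\nu(z)}$ with $g_z$ i.i.d.\ standard normal. For $t>0$ and $f:Z\to\RB$, put
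\[
\osc_tf(z):=\max_{B(z,t)}f-\min_{B(z,t)}f,\qquad V_t(f):=\frac1t\int\osc_tf\,d\nu .
\]
Let $\partial_tA$ be the set of $z$ such that $B(z,t)$ meets both $A$ and $Z\setminus A$. Then $V_t(\one_A)=\nu(\partial_tA)/t$ is the perimeter of $A$ at resolution $t$. For $\eta\in L^2(\nu)$, define
\[
N_t(\eta):=\max_{\varnothing\neq A\subsetneq Z}\frac{|\langle\eta,\one_A-\nu(A)\rangle|}{V_t(\one_A)},\qquad \|\eta\|_{(t)}:=\max\big\{\|\eta\|_\infty,\ N_t(\eta)/t\big\}.
\]
We set $N_t\equiv\infty$ if one of the denominators vanishes, and $N_t\equiv0$ if $|Z|=1$. A point $z$ lies in $\partial_t\{f\leq s\}$ for a set of levels $s$ of length $\osc_tf(z)$. Integrating over levels therefore gives, when $N_t$ is finite,
\begin{equation}\label{eq:coarea}
\Big|\Big\langle\eta,f-\int f\,d\nu\Big\rangle\Big|\leq N_t(\eta)\,V_t(f).
\end{equation}

\begin{definition}\label{def:gamma}
Let $S:=\supp\mu$ and $r>0$. Choose a maximal set $Z\subseteq S$ whose points are at mutual distances greater than $r$, and a Borel partition $\{Q_z\}_{z\in Z}$ of $S$ with
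\[
S\cap B(z,r/2)\subseteq Q_z\subseteq B(z,r).
\]
Put $\nu(z):=\mu(Q_z)>0$. We call $(Z,d,\nu)$ the \emph{$r$-skeleton} of the space, and define
\[
\Gamma(r):=\EB\|\xi\|_{(3r)}
\]
if $Z$ is finite, and $\Gamma(r):=\infty$ otherwise.
\end{definition}

All our statements hold whichever choices are made. Besides L\'evy's maximal inequality, symmetrisation and Chernoff bounds, we use the following known facts.

\begin{proposition}\label{prop:tools}
Let $\|\cdot\|$ be a norm on a finite-dimensional vector space.
\begin{enumerate}
\item[{\rm(a)}] If $(n_z)$ is multinomial, then $\PB(n_z\geq1\text{ for all }z)\leq\prod_z\PB(n_z\geq1)$.
\item[{\rm(b)}] Let $(\zeta_z)$ and $(\zeta'_z)$ be finite families of independent symmetric real random variables, and let $K\geq1$. If $\PB(|\zeta_z|>u)\leq K\,\PB(|\zeta'_z|>u)$ for all $z$ and $u>0$, then $\EB\|\sum\zeta_ze_z\|\leq K\,\EB\|\sum\zeta'_ze_z\|$ for any vectors $e_z$.
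\item[{\rm(c)}] The mean of the norm of a centred Gaussian vector is at most $C$ times its median.
\item[{\rm(d)}] Let $\bar Y$ be the average of $n$ i.i.d.\ centred vectors $Y_i$. Suppose that $\|Y_1\|\leq b$ and that $\EB h(Y_1)^2\leq\sigma^2$ for each linear functional $h$ of norm at most $1$. Then, for $u>0$,
\[
\PB\big(\|\bar Y\|>2\EB\|\bar Y\|+\sigma\sqrt{2u/n}+2bu/n\big)\leq e^{-u}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is negative association \cite{JP}. For (b) and (c), see \cite[Lemma 4.6 and Section 3.1]{LT}. Part (d) follows from Bousquet's form \cite{bousquet} of Talagrand's inequality.
\end{proof}

Recall also from \cite[Theorem 2.4 and (3.2)]{FM} that $\mu$ has a disintegration along the balls $B(X_i,r)$ if and only if Hall's condition holds:
\begin{equation}\label{eq:hall}
\mu\bigg(\bigcup_{i\in I}B(X_i,r)\bigg)\geq\frac{|I|}n\quad\text{for all $I\subseteq\{1,\dots,n\}$}.
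\end{equation}

\begin{theorem}[Gaussian criterion]\label{thm:gauss}
Let $n\geq1$ and $r>0$.
\begin{enumerate}
\item[{\rm(i)}] If $(\XF,d,\mu)$ is $(n,\frac1{10},r)$-average-case approximable, then $\Gamma(4r)^2\leq Cn$.
\item[{\rm(ii)}] The space $(\XF,d,\mu)$ is $(n,2e^{-cn/\Gamma(r)^2},8r)$-disintegrable.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a skeleton, write $Q_A:=\bigcup_{z\in A}Q_z$ and $e_z:=\one_{\{z\}}/\nu(z)$. Put $Y_i:=e_z$ when $X_i\in Q_z$, and $\bar Y:=n^{-1}\sum_{i\leq n}Y_i$. Then $\EB Y_i$ is the constant function $1$, and $\langle\bar Y,\one_A\rangle=\hat\mu_n(Q_A)$.

(i) We use the $4r$-skeleton, and abbreviate $\partial:=\partial_{12r}$ and $\|\cdot\|:=\|\cdot\|_{(12r)}$. Let $\Omega$ be an event of probability at least $0.9$ on which \eqref{eq:avg} holds and all the $X_i$ lie in $S$.

On $\Omega$, every cell $Q_z$ contains a sample point. Otherwise the function $(r-d(\cdot,z))_+$ would vanish on all the balls $B(X_i,r)$ and yet have positive integral. Hence $Z$ is finite, and Proposition \ref{prop:tools}(a) gives $\sum_z(1-\nu(z))^n\leq\ln(10/9)$. Now $1-x\geq e^{-2x}$ on $[0,\frac12]$, and at most one point has mass greater than $\frac12$. So $\sum_ze^{-2n\nu(z)}\leq\ln(10/9)+e^{-1}<\frac12$, and consequently
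\begin{equation}\label{eq:cover}
\min_z\nu(z)\geq\frac1{3n},\qquad\sum_ze^{-2kn\nu(z)}\leq2^{-k}\quad(k\geq1).
\end{equation}
A Chernoff bound gives $\PB(\bar Y(z)>20)\leq e^{-18n\nu(z)}$. Thus $\Omega':=\Omega\cap\{\|\bar Y\|_\infty\leq20\}$ has probability at least $0.89$.

For $\varnothing\neq A\subsetneq Z$, consider the $(1/r)$-Lipschitz function $f:=\min\{1,(2-d(\cdot,Q_A)/r)_+\}$. If $x\in Q_z$ and $z\notin\partial A$, then $f$ is identically $\one_A(z)$ on $B(x,r)$. Therefore, on $\Omega'$,
\[
|\hat\mu_n(Q_A)-\mu(Q_A)|\leq\Big|\int f\,d(\hat\mu_n-\mu)\Big|+(\hat\mu_n+\mu)(Q_{\partial A})\leq41\,\nu(\partial A).
\]
A nondegenerate binomial variable equals its mean with probability at most $\frac23$, so $\partial A\neq\varnothing$. It follows that $\|\cdot\|$ is a norm and that $\PB(\|\bar Y\|\leq41)\geq0.89$.

We next pass to expectations. Let $(Y'_i)$ be an independent copy of $(Y_i)$, and put $T_k:=\sum_{i\leq k}(Y_i-Y'_i)$. L\'evy's inequality gives $\PB(\max_{k\leq n}\|T_k\|>82n)\leq0.44$. By \eqref{eq:cover}, each increment has norm at most $6n$. Stop at the first $k$ with $\|T_k\|>82n$. Since $\EB\|T_n-T_k\|\leq\EB\|T_n\|$ for each fixed $k$, we get $\EB\|T_n\|\leq88n+0.44\,\EB\|T_n\|$. Hence, for independent uniform signs $\varepsilon_i$, Jensen's inequality and $\|1\|=1$ give
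\[
\EB\Big\|\sum_{i\leq32n}\varepsilon_iY_i\Big\|\leq32\,\EB\|T_n\|+32n\leq Cn.
\]
Let $n_z$ count the indices $i\leq32n$ with $X_i\in Q_z$. With probability at least $1-\sum_ze^{-4n\nu(z)}\geq\frac34$, we have $n_z\geq16n\nu(z)$ for all $z$. We can therefore fix counts with this property for which
\[
\EB\Big\|\sum_zR_ze_z\Big\|\leq Cn,
\]
where the $R_z$ are independent and $R_z$ is a sum of $n_z$ independent signs.

Finally, put $G_z:=\sqrt{n\nu(z)}\,g_z\one\{|g_z|\leq4\sqrt{n\nu(z)}\}$. Then $|G_z|\leq n_z$ and $\PB(|G_z|>u)\leq e^{-8u^2/n_z}$. On the other hand, Stirling's formula gives the standard estimate $\PB(|R_z|>u)\geq ce^{-Cu^2/n_z}$ for $0<u<n_z$. Applying Proposition \ref{prop:tools}(b) to a small absolute multiple of $(G_z)$, we obtain $\EB\|\sum G_ze_z\|\leq Cn$. But $\sum G_ze_z=\sqrt n\,\xi$ outside an event of probability at most $\sum_ze^{-8n\nu(z)}\leq\frac1{16}$. So the median of $\|\xi\|$ is at most $C\sqrt n$, and Proposition \ref{prop:tools}(c) proves (i).

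(ii) We use the $r$-skeleton, with $\|\cdot\|:=\|\cdot\|_{(3r)}$ and $\Gamma:=\Gamma(r)$. If $c$ is small enough, the assertion is vacuous unless $n$ exceeds a large absolute multiple of $\Gamma^2$, which we now assume.

Suppose that $\|\bar Y-1\|\leq\frac12$. Given $I\subseteq\{1,\dots,n\}$, let $A_0$ index the cells that contain some $X_i$ with $i\in I$. Let $A_1$ and $A_2$ be the closed neighbourhoods of $A_0$ in $Z$ of radii $3r$ and $6r$. Since $\partial_{3r}A_1\subseteq A_2\setminus A_0$,
\[
\frac{|I|}n\leq\hat\mu_n(Q_{A_1})-\hat\mu_n(Q_{A_1\setminus A_0})\leq\nu(A_1)+\tfrac12\nu(A_2\setminus A_0)-\tfrac12\nu(A_1\setminus A_0)\leq\nu(A_2).
\]
As $Q_{A_2}\subseteq\bigcup_{i\in I}B(X_i,8r)$, condition \eqref{eq:hall} holds with radius $8r$.

It remains to bound $\PB(\|\bar Y-1\|>\frac12)$. Let $a:=\EB\|\bar Y-1\|$. Gaussian symmetrisation gives $a\leq(3/n)\EB\|\sum_ig_iY_i\|$. Given the sample, $\sum_ig_iY_i$ has the law of the pointwise product $(n\bar Y)^{1/2}\xi$. By Proposition \ref{prop:tools}(b),
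\[
a\leq3\Gamma n^{-1/2}\,\EB\|\bar Y\|_\infty^{1/2}\leq3\Gamma\sqrt{(1+a)/n},
\]
so $a\leq\frac18$. Every functional $h$ of norm at most $1$ satisfies $\EB h(Y_1)^2=\EB h(\xi)^2\leq2\Gamma^2$. Also $\|Y_1-1\|\leq2/\min_z\nu(z)\leq4\Gamma^2$, because $\Gamma\geq\EB|\xi(z)|$ for each $z$. Proposition \ref{prop:tools}(d) with $u=cn/\Gamma^2$ completes the proof.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Average-case bounds imply disintegrability}

The two halves of Theorem \ref{thm:gauss} together prove the second conjecture of \cite{FM}, with constants that do not depend on the space.

\begin{theorem}\label{thm:equiv}
If $(\XF,d,\mu)$ is $(n,\frac1{10},r)$-average-case approximable, then it is $(m,2e^{-cm/n},32r)$-disintegrable for every $m$. In particular, it is asymptotically average-case approximable if and only if it is asymptotically disintegrable.
\end{theorem}

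\begin{proof}
Part (i) of Theorem \ref{thm:gauss} gives $\Gamma(4r)^2\leq Cn$. Apply part (ii) with sample size $m$ and scale $4r$. Taking $n=\lfloor\sqrt m\rfloor$ proves one of the asymptotic implications, and the other is \cite[Proposition 3.8]{FM}.
\end{proof}

\subsection{Connected spaces}

The criterion also identifies the spaces in question. The role of connectedness in qualitative $W_\infty$-convergence was already described by Jylh\"a and Rajala \cite[Theorem 1.3]{JR}. Put $v(r):=\inf_{x\in S}\mu(B(x,r))$.

\begin{theorem}\label{thm:connected}
The space $(\XF,d,\mu)$ is asymptotically disintegrable if and only if the completion of $S$ is compact and connected. In that case it is $(n,2e^{-cnv(r/2)^2},8r)$-disintegrable for all $n$ and $r$.
\end{theorem}

\begin{proof}
Join two points of the $r$-skeleton when their distance is at most $3r$. Then $\Gamma(r)<\infty$ exactly when this graph is finite and connected. If the space is asymptotically disintegrable, then by Theorem \ref{thm:gauss}(i) this happens for arbitrarily small $r$. The completion of $S$ is then compact, and it cannot split into two parts at positive distance.

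Conversely, suppose that the completion is compact and connected. Then $v>0$ and all these graphs are finite and connected. List the $r$-skeleton as $z_1,\dots,z_N$, in order of first visit by a walk that traverses each edge of a spanning tree twice. Put $A_i:=\{z_1,\dots,z_i\}$. The variables $b_i:=\langle\xi,\one_{A_i}-\nu(A_i)\rangle$ are distributed as a Brownian bridge at the times $\nu(A_i)$, and for each $A\subseteq Z$,
\[
\langle\xi,\one_A-\nu(A)\rangle=\sum_{i<N}\big(\one_A(z_i)-\one_A(z_{i+1})\big)b_i .
\]
The number of nonzero terms is at most twice the number of tree edges leaving $A$. Each such edge is determined by its endpoint further from $z_1$, and that endpoint lies in $\partial_{3r}A$. Since every point has mass at least $v(r/2)$,
\[
\Gamma(r)\leq\Big(\sum_z\frac1{\nu(z)}\Big)^{1/2}+\frac{2\,\EB\max_i|b_i|}{v(r/2)}\leq\frac C{v(r/2)}.
\]
Theorem \ref{thm:gauss}(ii) gives the stated bound. Letting $r(n)\to0$ slowly enough gives asymptotic disintegrability.
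\end{proof}

\section{Two-dimensional spaces}\label{sec:two}

In this section we prove the principal theorem. The volume bound is needed only at scales above the radius under consideration.

\begin{theorem}\label{thm:main}
Suppose that $\mu(B(x,t))\leq\Lambda t^2$ for all $x\in\XF$ and $t\geq r$. If $(\XF,d,\mu)$ is $(n,\frac1{10},r)$-average-case approximable, and in particular if $\PB(W_\infty(\mu,\hat\mu_n)\leq r)\geq\frac9{10}$, then
\[
r\geq c\,\frac{(\ln n)^{3/4}}{\sqrt{\Lambda n}}.
\]
\end{theorem}

Theorem \ref{thm:intromain} follows by Markov's inequality. The Gaussian criterion reduces Theorem \ref{thm:main} to the following statement about finite spaces.

\begin{proposition}\label{prop:main}
There is an absolute constant $r_0>0$ with the following property. If $r\leq r_0$ and the finite space $(Z,d,\nu)$ satisfies
\begin{equation}\label{eq:frostman}
\nu(B(z,t))\leq t^2\quad\text{for all $z\in Z$ and $t\geq r$},
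\end{equation}
then $r\,\EB\|\xi\|_{(r)}\geq c\,(\ln(1/r))^{3/4}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The $4r$-skeleton satisfies $\nu(B(z,t))\leq\mu(B(z,t+4r))\leq4\Lambda t^2$ for $t\geq12r$. Multiply its metric by $2\sqrt\Lambda$. Then \eqref{eq:frostman} holds with $R:=24\sqrt\Lambda\,r$ in place of $r$, and $\EB\|\xi\|_{(R)}=\Gamma(4r)\leq C\sqrt n$ by Theorem \ref{thm:gauss}(i). If $R\geq\min\{r_0,n^{-1/4}\}$, the conclusion is immediate. Otherwise Proposition \ref{prop:main} gives $R\sqrt n\geq c(\ln n)^{3/4}$.
\end{proof}

The rest of the section proves Proposition \ref{prop:main}. Put
\[
L:=\ln(1/r),\qquad K:=r\,\EB\|\xi\|_{(r)}.
\]
We may assume that $K\leq L$. In particular, $N_t$ is finite for all $t\geq r$. We shall fix absolute constants $M,\kappa,C_1,H,c_1,\beta$, in this order, and choose $r_0$ last. Inequalities that hold once $L$ is large in terms of these constants will be used without comment.

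\subsection{A set whose perimeter is stable under refinement}

The assumption $K\leq L$ gives a crude lower bound on volumes.

\begin{lemma}\label{lem:volume}
For all $z\in Z$ and $0<t\leq L^{-3}$, one has $\nu(B(z,t))\geq t^3$.
\end{lemma}

\begin{proof}
Let $a:=r/(2L)$. Each term in the maximum defining $\|\xi\|_{(r)}$ has mean at most $L/r$. Hence $\nu(z)\geq a^2$, and $\nu(\partial_rA)\geq a\sqrt{\nu(A)}$ whenever $\nu(A)\leq\frac12$. Write $m(t):=\nu(B(z,t))$. For $0\leq t\leq\frac12-r$ we may take $A=B(z,t+r)$, by \eqref{eq:frostman}. Since $\partial_rA\subseteq B(z,t+2r)\setminus B(z,t)$ and $m(t)\geq a^2$,
\[
m(t+2r)\geq m(t)+a\sqrt{m(t)}\geq\big(\sqrt{m(t)}+a/3\big)^2 .
\]
Iteration gives $\sqrt{m(t)}\geq at/(6r)=t/(12L)$ for $t\leq\frac12$, which suffices.
\end{proof}

For a partition $\PC$ of $Z$, let $f_\PC$ be the function obtained by averaging $f$ over each cell with respect to $\nu$. For $r\leq\rho\leq e^{-\sqrt L}$, call $\PC$ \emph{$\rho$-admissible} if all its cells have mass at least $\rho^{5/3}$, and define
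\[
K(\rho):=\max\{\EB N_\rho(\xi_\PC):\PC\text{ is $\rho$-admissible}\}.
\]
The cells of the $\sqrt\rho$-skeleton of $Z$ have diameter at most $2\sqrt\rho$. By Lemma \ref{lem:volume} they have mass at least $\rho^{3/2}/8$, so they form a $\rho$-admissible partition $\PC_\rho$. We claim that
\begin{equation}\label{eq:ends}
K(r)\leq K\qquad\text{and}\qquad K(\rho)\geq L^{-5}.
\end{equation}
The first inequality is Jensen's, because $\xi-\xi_\PC$ is centred and independent of $\xi_\PC$. For the second, fix $z_0$ and let $f:=\min\{d(z_0,\cdot),\frac12\}$, so that $V_\rho(f)\leq2$. This function is at most $L^{-3}$ on a set of mass at least $L^{-9}$, and it equals $\frac12$ on a set of mass at least $\frac34$. Its average over the cells of $\PC_\rho$ therefore has standard deviation at least $cL^{-9/2}-2\sqrt\rho$. Now apply \eqref{eq:coarea} to $\eta=\xi_{\PC_\rho}$ and take expectations.

Let $\rho_j:=\exp(-12^{-j}L)$, let $j_*$ be the largest integer with $12^{j_*}\leq\sqrt L$, and put $M:=12^{13}$. If $K(\rho_j)>MK(\rho_{j+1})$ held for all $0\leq j<j_*$, then \eqref{eq:ends} would give $K\geq(\sqrt L/12)^{13}L^{-5}>L$. So there is a least $j<j_*$ for which this inequality fails. For that $j$, fix from now on
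\[
\rho:=\rho_{j+1},\qquad\tau:=\rho_j=\rho^{12},\qquad\lambda:=\ln(1/\rho)=12^{-j-1}L\geq\sqrt L .
\]
Then $K(\tau)\leq MK(\rho)$ and $K\geq M^jK(\tau)$. To prove Proposition \ref{prop:main}, it is thus enough to show that
\begin{equation}\label{eq:goal}
K(\tau)\geq c\lambda^{3/4}.
\end{equation}

\begin{lemma}\label{lem:stable}
Let $\kappa:=1/(2M)$. There is a set $\varnothing\neq A\subsetneq Z$, with $p:=V_\rho(\one_A)\geq\rho^2/8$, such that
\[
V_\tau(f)\geq\kappa p\quad\text{for every $f:Z\to[0,1]$ that agrees with $\one_A$ outside $\partial_\rho A$}.
\]
\end{lemma}

\begin{proof}
Let $\PC$ attain $K(\rho)$, and put $\eta:=\xi_\PC-\int\xi\,d\nu$. This partition is also $\tau$-admissible, so $\kappa\,\EB N_\tau(\eta)\leq\kappa K(\tau)\leq K(\rho)/2$. The function $\xi_\PC$ takes at most $\rho^{-5/3}$ values, each a centred normal variable of variance at most $\rho^{-5/3}$. By \eqref{eq:ends},
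\[
\rho\,\EB\|\eta\|_\infty\leq C\rho^{1/6}\sqrt\lambda<K(\rho)/2 .
\]
We can therefore fix a realisation of $\eta$ such that
\[
N_\rho(\eta)>\rho\|\eta\|_\infty+\kappa N_\tau(\eta).
\]
This $\eta$ is not constant, so $N_\tau(\eta)>0$. Let $A$ attain $N_\rho(\eta)$. For $f$ as in the statement, \eqref{eq:coarea} and $\nu(\partial_\rho A)=\rho p$ give
\[
N_\tau(\eta)V_\tau(f)\geq|\langle\eta,f\rangle|\geq N_\rho(\eta)\,p-\|\eta\|_\infty\,\rho p\geq\kappa N_\tau(\eta)\,p .
\]
Finally, $\partial_\rho A$ contains the ball of radius $\rho/2$ about any point of $\partial_rA$, so $p\geq\rho^2/8$ by Lemma \ref{lem:volume}.
\end{proof}

The set $A$ is now fixed and deterministic. Put
\[
u:=d(\cdot,A),\qquad U:=\{0<u\leq\rho\},\qquad U':=\{3\rho/10\leq u\leq7\rho/10\}.
\]
Then $U'\subseteq U\subseteq\partial_\rho A$, so $\nu(U)\leq\rho p$.

\subsection{Random level sets}

We perturb $u$ by bumps with random signs at about $\lambda$ scales. Multiscale test functions of this kind go back to Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. Let $\beta\geq2$ be a constant to be chosen, and set
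\[
J:=\lfloor\lambda\rfloor,\qquad\delta:=(\beta J)^{-1/2},\qquad\ell_k:=2^{-k}\rho^3,\qquad w_k:=\delta\ell_k\qquad(0\leq k\leq J).
\]
Since $\ell_J\geq\rho^{3+\ln2}$, we have $\rho^4\leq w_k\leq\ell_k/2$ for all these $k$.

For $1\leq k\leq J$, call $z$ \emph{$k$-regular} if $\nu(B(z,8\ell_k))\leq\beta\,\nu(B(z,\ell_k/2))$. The product over $k$ of the ratios of these two masses telescopes. By Lemma \ref{lem:volume} it is at most $\nu(B(z,\rho^4))^{-4}\leq e^{48\lambda}$. Hence
\begin{equation}\label{eq:regular}
\#\{k:z\text{ is not $k$-regular}\}\leq50J/\ln\beta\quad\text{for every $z\in Z$}.
\end{equation}
Let $Z_k$ be a maximal set of $k$-regular points at mutual distances greater than $\ell_k$. For $y\in Z_k$, put
\[
\varphi_{k,y}:=\min\{1,(2-d(\cdot,y)/\ell_k)_+\}.
\]
For each $k$, at most $\beta$ of these functions are nonzero at any one point. Indeed, the corresponding balls $B(y,\ell_k/2)$ are disjoint, and they all lie in $B(y_0,8\ell_k)$, where $y_0$ is the centre of the lightest one.

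With independent uniform signs $\sigma_{k,y}$, define
\[
F:=u+\sum_{k=1}^J\sum_{y\in Z_k}\sigma_{k,y}\,w_k\,\varphi_{k,y}.
\]
For every choice of signs,
\begin{equation}\label{eq:crude}
\|F-u\|_\infty\leq\beta\delta\rho^3\leq\rho^3,\qquad\|F\|_{\mathrm{Lip}}\leq1+2\beta J\delta\leq\lambda .
\end{equation}
The squares of the coefficients of the signs in $F(z)-F(z')$ sum to at most $2\beta J\delta^2d(z,z')^2=2d(z,z')^2$. By Hoeffding's inequality,
\begin{equation}\label{eq:subg}
\PB\big(|F(z)-F(z')|>(1+s)\,d(z,z')\big)\leq2e^{-s^2/4}\qquad(s>0).
\end{equation}
This cancellation takes the place of Pythagoras' theorem. Without a doubling condition it does not yet bound the oscillation of $F$ on a ball, so we smooth $F$ slightly. The random choice of representatives and the telescoping of volume ratios in the next proof are borrowed from the theory of random metric partitions \cite{CKR,FRT}.

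\begin{lemma}\label{lem:smooth}
On an enlarged probability space there is a random function $F^*$ with $\|F^*-F\|_\infty\leq\rho^5$ such that $G:=\tau^{-1}\osc_\tau F^*$ satisfies
\[
\EB\int_UG^2\,d\nu\leq C_1\rho p .
\]
The absolute constant $C_1$ does not depend on $\beta$.
\end{lemma}

\begin{proof}
Let $q_\theta(z):=\nu(B(z,3\theta))/\nu(B(z,\theta))$. There are at least $5\lambda$ radii $\theta=3^i\tau\leq\rho^6$ with $i\geq1$. By Lemma \ref{lem:volume}, the sum of $\ln q_\theta(z)$ over these radii is at most $\ln(\tau^{-3})=36\lambda$. We can thus fix one of them such that $\int_U\ln q_\theta\,d\nu\leq8\nu(U)$.

Take an i.i.d.\ sequence with law $\nu$, independent of the signs, and let $\psi(z)$ be its first term in $B(z,2\theta)$. If $z'\in B(z,\theta)$, then $B(z,\theta)\subseteq B(z',2\theta)\subseteq B(z,3\theta)$. So $\psi(z')$ is one of the terms that fall in $B(z,3\theta)$, up to and including the first that falls in $B(z,\theta)$. The number $T$ of these terms is geometric with mean $q_\theta(z)$. Conditionally on the sequence, \eqref{eq:subg} and a union bound show that the mean of $(\osc_\theta(F\circ\psi)(z))^2$ is at most $C\theta^2\ln(2T)$. By Jensen's inequality,
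\begin{equation}\label{eq:psi}
\EB\int_U\big(\osc_\theta(F\circ\psi)\big)^2\,d\nu\leq C\theta^2\int_U\ln(2q_\theta)\,d\nu\leq C\theta^2\rho p .
\end{equation}

To pass from $\theta$ to $\tau$, put
\[
f_s(z):=\max_{B(z,s)}F\circ\psi,\qquad F^*(z):=\frac3\theta\int_{\theta/3}^{2\theta/3}f_s(z)\,ds .
\]
By \eqref{eq:crude}, $\|F^*-F\|_\infty\leq3\theta\lambda\leq\rho^5$. If $z'\in B(z,\tau)$ and $s\geq\tau$, then $f_{s-\tau}(z)\leq f_s(z')\leq f_{s+\tau}(z)$. Since $\tau\leq\theta/3$ and $f_s(z)$ is nondecreasing in $s$,
\[
\osc_\tau F^*(z)\leq\frac3\theta\int_{\theta/3}^{2\theta/3}\big(f_{s+\tau}(z)-f_{s-\tau}(z)\big)\,ds\leq\frac{6\tau}\theta\osc_\theta(F\circ\psi)(z).
\]
The lemma now follows from \eqref{eq:psi}.
\end{proof}

In the plane, a strip of length $\ell_k$ and width $w_k$ has area $w_k\ell_k$. The stability of $A$ forces a similar bound near a fixed proportion of points. Let $H:=16200/\kappa$, and call $z$ \emph{$k$-thin} if
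\[
\nu\{z'\in B(z,3\ell_k):|F(z')-F(z)|\leq4w_k\}\leq Hw_k\ell_k .
\]
Let $T_k$ be the random set of $k$-thin points of $U'$.

\begin{lemma}\label{lem:thin}
For $1\leq k\leq J$, one has $\EB\,\nu(T_k)\geq c_1\rho p$, where $c_1:=\kappa^2/(100C_1)$.
\end{lemma}

\begin{proof}
The idea is to divert a level set around the points that are not thin. Write $\ell=\ell_k$ and $w=w_k$, and fix $F$ and $F^*$. For $t\in I:=[2\rho/5,3\rho/5]$, let $E_t:=\partial_\tau\{F^*\leq t\}$. On $E_t$ we have $|F-t|\leq\rho^5+\lambda\tau\leq w$, so $E_t\subseteq U'$ by \eqref{eq:crude}.

Among the points of $E_t\setminus T_k$, choose a maximal set $D_t$ at mutual distances greater than $6\ell$. The balls of radius $3\ell$ about these points are disjoint, and each meets $\{|F-t|\leq5w\}$ in a set of mass greater than $Hw\ell$. Since $\{|F-t|\leq5w\}\subseteq U$,
\begin{equation}\label{eq:count}
\int_I|D_t|\,dt\leq\frac1{Hw\ell}\int_I\nu\{|F-t|\leq5w\}\,dt\leq\frac{10\rho p}{H\ell}.
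\end{equation}
Let $\chi_t:=\min\{1,(8-d(\cdot,D_t)/\ell)_+\}$, with $\chi_t:=0$ if $D_t$ is empty. The function $\osc_\tau\chi_t$ is at most $2\tau/\ell$, and it vanishes at distance greater than $9\ell$ from $D_t$. By \eqref{eq:frostman}, $V_\tau(\chi_t)\leq162\,\ell\,|D_t|$.

The function $f:=\max\{\one_{\{F^*\leq t\}},\chi_t\}$ agrees with $\one_A$ outside $U$. It is identically $1$ on $B(z,\tau)$ for each $z\in E_t\setminus T_k$. Elsewhere its oscillation is at most the sum of the oscillations of its two constituents. Lemma \ref{lem:stable} therefore gives
\[
\kappa p\leq V_\tau(f)\leq\tau^{-1}\nu(E_t\cap T_k)+162\,\ell\,|D_t| .
\]
Integrate over $t\in I$. A point $z$ lies in $E_t$ for a set of $t$ of length at most $\tau G(z)$, so by \eqref{eq:count},
\[
\frac{\kappa\rho p}5\leq\int_{T_k}G\,d\nu+\frac{\kappa\rho p}{10}.
\]
Taking expectations and applying the Cauchy--Schwarz inequality with Lemma \ref{lem:smooth}, we obtain $(\kappa\rho p/10)^2\leq C_1\rho p\,\EB\,\nu(T_k)$.
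\end{proof}

Since $c_1$ does not depend on $\beta$, we may now fix $\beta$ so that $50/\ln\beta\leq c_1/2$. Let $T'_k$ be the set of $k$-regular points of $T_k$. By Lemma \ref{lem:thin} and \eqref{eq:regular},
\begin{equation}\label{eq:many}
\sum_{k=1}^J\EB\,\nu(T'_k)\geq\tfrac12c_1J\rho p .
\end{equation}

\subsection{An estimation problem}

Consider recovering a set $E\subseteq Z$ from the observation $s\one_E+\xi$, where $s>0$. If $K(\tau)$ is small, then least squares with a perimeter penalty recovers sets of small perimeter accurately. On the other hand, \eqref{eq:many} will show that no estimator recovers the level sets of $F$ accurately.

Part (i) of the next lemma is a penalised version of the identity between Gaussian width and integrated least-squares error; see Zadik \cite{zadik} and Pathak and Zhivotovskiy \cite{PZ}. Part (ii), and the way we use it, follow Assouad's method \cite{assouad}.

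\begin{lemma}\label{lem:risk}
There are numbers $R_s(E,z)\geq0$, for $s>0$, $E\subseteq Z$ and $z\in Z$, which are measurable in $s$ and have the following properties.
\begin{enumerate}
\item[{\rm(i)}] For all $E,E^*\subseteq Z$ and $0<a<b$,
\[
\int_a^b\!\!\int R_s(E,z)\,\nu(dz)\,ds\leq40K(\tau)V_\tau(\one_{E^*})+b\,\nu(E\triangle E^*)+\frac1a .
\]
\item[{\rm(ii)}] Suppose that $s^2\nu(E\triangle\widetilde E)\leq1$, and that the cell of $z$ in $\PC_\tau$ is contained in one of $E,\widetilde E$ and disjoint from the other. Then $R_s(E,z)+R_s(\widetilde E,z)\geq\frac1{10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\PC=\PC_\tau$ and $K':=10K(\tau)$. Let $\Pi$ be the orthogonal projection $f\mapsto f_\PC-\int f\,d\nu$. The event $\EC:=\{N_\tau(\xi_\PC)\leq K'\}$ has probability at least $0.9$, and on it
\begin{equation}\label{eq:noise}
|\langle\xi,\Pi\one_D\rangle|\leq K'V_\tau(\one_D)\quad\text{for all $D\subseteq Z$}.
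\end{equation}
For $y\in L^2(\nu)$, let $D_s(y)$ be the first set, in a fixed order, that maximises
\[
D\mapsto\langle y,\Pi\one_D\rangle-\frac s2\|\Pi\one_D\|_2^2-K'V_\tau(\one_D).
\]
Define an estimator and its risk on $\EC$ by
\[
h_s(y):=\Pi\one_{D_s(y)}+\frac1s\int y\,d\nu,\qquad R_s(E,z):=\EB\Big[\one_\EC\,\big(h_s(s\one_E+\xi)(z)-(\one_E)_\PC(z)\big)^2\Big].
\]

(i) Fix $\xi$. On expanding the square, we see that $\widehat D_s:=D_s(s\one_E+\xi)$ attains
\[
\Phi(s):=\max_{D\subseteq Z}\Big\{\langle\xi,\Pi\one_D\rangle-K'V_\tau(\one_D)-\frac s2\|\Pi(\one_D-\one_E)\|_2^2\Big\}.
\]
This is a maximum of finitely many affine functions of $s$. Hence $\Phi'(s)=-\frac12\|\Pi(\one_{\widehat D_s}-\one_E)\|_2^2$ for all but finitely many $s$. On $\EC$, inequality \eqref{eq:noise} gives $\Phi(0)\leq0$. With the choice $D=E^*$, it also gives $\Phi(b)\geq-2K'V_\tau(\one_{E^*})-\frac b2\nu(E\triangle E^*)$. So on $\EC$,
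\[
\int_0^b\|\Pi(\one_{\widehat D_s}-\one_E)\|_2^2\,ds=2\big(\Phi(0)-\Phi(b)\big)\leq4K'V_\tau(\one_{E^*})+b\,\nu(E\triangle E^*).
\]
The error $h_s(s\one_E+\xi)-(\one_E)_\PC$ is the orthogonal sum of $\Pi(\one_{\widehat D_s}-\one_E)$ and the constant $s^{-1}\int\xi\,d\nu$. The latter has second moment $s^{-2}$, and (i) follows.

(ii) The two observations are Gaussian vectors with identity covariance whose means are at distance at most $1$. Their laws are thus at total variation distance at most $0.4$. Consequently the two error probabilities of the test that compares $h_s(y)(z)$ with $\frac12$ sum to at least $0.6$. After restriction to $\EC$ they still sum to at least $0.4$. Each error of the test entails a squared error of at least $\frac14$ at $z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We prove \eqref{eq:goal}. Let $I':=[\rho/5,4\rho/5]$ and $s_k:=(Hw_k\ell_k)^{-1/2}$. Then
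\[
s_k=2s_{k-1},\qquad s_kw_k=\sqrt{\delta/H},\qquad\rho^{-3}\leq s_0<s_J\leq\rho^{-4}.
\]
We bound from both sides the quantity
\[
\mathcal R:=\EB\int_{I'}\int_{s_0}^{s_J}\!\!\int R_s(\{F\leq t\},z)\,\nu(dz)\,ds\,dt .
\]

For the upper bound, apply Lemma \ref{lem:risk}(i) with $E=\{F\leq t\}$ and $E^*=\{F^*\leq t\}$. For $t\in I'$, both $\partial_\tau E^*$ and $E\triangle E^*$ lie in $U$. Integrating in $t$, and then using Lemma \ref{lem:smooth} and $p\geq\rho^2/8$, we get
\begin{equation}\label{eq:upper}
\mathcal R\leq40K(\tau)\,\EB\int_UG\,d\nu+\rho^{-4}\rho^5\nu(U)+\rho^4\leq\big(40\sqrt{C_1}\,K(\tau)+1\big)\rho p .
\end{equation}

For the lower bound, fix $1\leq k\leq J$ and a $k$-regular point $z\in U'$. Choose $y\in Z_k$ within distance $\ell_k$ of $z$, and let $\widetilde F$ be obtained from $F$ by reversing the sign $\sigma_{k,y}$. Regularity and the choice of $y$ do not involve the signs, so $\widetilde F$ has the same law as $F$. The difference $|F-\widetilde F|$ is at most $2w_k$, equals $2w_k$ at $z$, and vanishes outside $B(z,3\ell_k)$.

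Let $t$ lie in the middle half of the interval between $F(z)$ and $\widetilde F(z)$. These values of $t$ form a subinterval of $I'$ of length $w_k$. On the cell of $z$ in $\PC_\tau$, each of $F$ and $\widetilde F$ varies by at most $2\lambda\rho^6<w_k/2$. That cell is therefore contained in one of $\{F\leq t\}$ and $\{\widetilde F\leq t\}$ and disjoint from the other. Moreover,
\[
\{F\leq t\}\triangle\{\widetilde F\leq t\}\subseteq\{z'\in B(z,3\ell_k):|F(z')-F(z)|\leq4w_k\},
\]
and the set on the right has mass at most $s_k^{-2}$ if $z$ is $k$-thin. For $s\leq s_k$, Lemma \ref{lem:risk}(ii) and the equality in law now give
\[
2\,\EB\int_{I'}R_s(\{F\leq t\},z)\,dt\geq\frac{w_k}{10}\,\PB(z\in T'_k).
\]
Integrate over $z$ and over $s\in[s_{k-1},s_k]$, and sum over $k$. By \eqref{eq:many},
\begin{equation}\label{eq:lower}
\mathcal R\geq\sum_{k=1}^J\frac{s_kw_k}{40}\,\EB\,\nu(T'_k)\geq\frac{c_1}{80\sqrt H}\,\sqrt\delta\,J\,\rho p .
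\end{equation}
Since $\sqrt\delta\,J=\beta^{-1/4}J^{3/4}$ and $J=\lfloor\lambda\rfloor$ is large, \eqref{eq:upper} and \eqref{eq:lower} yield \eqref{eq:goal}.
\end{proof}

\section{Best and worst rates: examples}\label{sec:rates}

We can now say how far dimension alone determines the rate. Call $(\XF,d,\mu)$ \emph{$D$-regular} if, for some $a\geq1$, one has $a^{-1}t^D\leq\mu(B(x,t))\leq at^D$ for all $x\in\XF$ and $0<t\leq1$.

\begin{corollary}\label{cor:rates}
Let $(\XF,d,\mu)$ be compact, connected and $D$-regular, where $D\geq1$. Let $r_n$ be the infimum of the radii $r$ for which it is $(n,\frac1{10},r)$-disintegrable. Then, for some $b\geq1$ depending on the space and for all large $n$,
\[
b^{-1}\omega_D(n)\leq r_n\leq b\,n^{-1/(2D)},
\]
with $\omega_D$ as in \eqref{eq:omega}. The lower order is attained for every integer $D$, and the upper order for every $D$. All of this remains true with average-case approximability in place of disintegrability.
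\end{corollary}

\begin{proof}
It suffices to prove upper bounds for disintegrability and lower bounds for approximability. The upper bound is Theorem \ref{thm:connected}.

For $D=2$, the lower bound is Theorem \ref{thm:main}. For $D<2$, apply \eqref{eq:avg} and the central limit theorem to $f=d(x_0,\cdot)$. For $D>2$ and small $r$, the $r$-skeleton has at least $(ar^D)^{-1}$ points, each of mass at most $ar^D$. Hence $\Gamma(r)^2\geq(\EB\|\xi\|_\infty)^2\geq c\,(ar^D)^{-1}\ln(1/(ar^D))$, and Theorem \ref{thm:gauss}(i) applies.

The cube attains the lower order, by Theorem \ref{thm:connected} when $D=1$ and by \cite{LS,SY} when $D\geq2$. For the upper order, give $[0,1]$ Lebesgue measure and the metric $|x-y|^{1/D}$. In its $r$-skeleton, $A=Z\cap[0,\frac12]$ has $\nu(A)\to\frac12$ and $\nu(\partial_{3r}A)=O(r^D)$ as $r\to0$. So $\Gamma(r)$ is at least of order $r^{-D}$, and Theorem \ref{thm:gauss}(i) applies again.
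\end{proof}

With failure probability $n^{-\alpha}$, Theorem \ref{thm:connected} gives the radius $O((\ln n/n)^{1/(2D)})$. This is the rate found in \cite[Section 4]{FM} for intervals, circles, finite graphs and cubes. The exponent $1/(2D)$ is thus valid on every compact connected $D$-regular space, and it cannot be improved on that class.

For the square itself much finer results are known: Cheng, Otto, Palmieri and Wachtel \cite{COP,COPW} establish the leading-order asymptotics of $W_\infty$. They too pass to a ratio of white noise to perimeter, and their analysis of that ratio rests on the geometry of planar curves. Theorem \ref{thm:gauss} gives up the sharp constant in this passage in exchange for validity on all spaces.

On the square lattice, the same ratio is the greedy lattice animal which Ding and Wirth \cite{DW} relate to the correlation length of the random field Ising model. Proposition \ref{prop:main} shows that the exponent $3/4$ is a lower bound on all graphs of at most quadratic growth.

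\begin{corollary}\label{cor:graphs}
Consider a connected graph on $N$ vertices in which every ball of integer radius $k\geq1$ has at most $\Lambda k^2$ vertices. Attach i.i.d.\ standard normal variables $g_z$ to the vertices, with average $\bar g$. Let $\partial A$ be the set of endpoints of edges leaving $A$. If $N$ is large in terms of $\Lambda$, then
\[
\EB\max_{0<|A|<N}\frac{|\sum_{z\in A}(g_z-\bar g)|}{|\partial A|}\geq c\,\Lambda^{-1/2}(\ln N)^{3/4}.
\]
\end{corollary}

\begin{proof}
Let $\nu$ be uniform and give each edge length $r:=\sqrt{\Lambda/N}$, so that \eqref{eq:frostman} holds. Then $r\|\xi\|_{(r)}/\sqrt\Lambda$ is the larger of the displayed maximum and $\max_z|g_z|$. The latter has mean $O(\sqrt{\ln N})$, so the claim follows from Proposition \ref{prop:main}.
\end{proof}

\section{Conclusion and conjectures}\label{sec:concl}

On every space, a single Gaussian quantity determines both when a sample carries a disintegration and when it satisfies the average-case bound. A quadratic upper bound on the mass of balls already forces this quantity to be as large as it is on the square. In particular, the radius $O(\sqrt{\ln n/n})$ proposed in \cite{FM} for surfaces is available on no such space, for either property.

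Our hypothesis concerns the measure. It therefore leaves open whether a very uneven sampling distribution on a two-dimensional set could do better than an even one. We expect not.

\begin{conjecture}
If $\supp\mu$ is compact and has positive two-dimensional Hausdorff measure, then
\[
\liminf_{n\to\infty}\frac{\sqrt n}{(\ln n)^{3/4}}\,\EB\,W_\infty(\mu,\hat\mu_n)>0 .
\]
\end{conjecture}

It would also be of interest to describe geometrically the $2$-regular spaces on which Theorem \ref{thm:intromain} gives the true order.

\begin{thebibliography}{99}

\bibitem{AKT} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4:259--264, 1984.

\bibitem{assouad} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296:1021--1024, 1983.

\bibitem{bousquet} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334:495--500, 2002.

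\bibitem{CKR} G.~Calinescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.}, 34:358--372, 2005.

\bibitem{COP} X.~Cheng, F.~Otto, and M.~Palmieri. Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726, 2026.

\bibitem{COPW} X.~Cheng, F.~Otto, M.~Palmieri, and A.~Wachtel. A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680, 2026.

\bibitem{DW} J.~Ding and M.~Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. \emph{Duke Math. J.}, 172:1781--1811, 2023.

\bibitem{FRT} J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. System Sci.}, 69:485--497, 2004.

\bibitem{FM} J.~A. Fill and L.~E. MacDonald. Disintegration theorem for multifunctions, with applications to empirical Wasserstein distances and average-case statistical bounds. arXiv:2507.01236, 2025.

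\bibitem{GGHS} N.~Garc\'ia Trillos, M.~Gerlach, M.~Hein, and D.~Slep\v{c}ev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator. \emph{Found. Comput. Math.}, 20:827--887, 2020.

\bibitem{GS} N.~Garc\'ia Trillos and D.~Slep\v{c}ev. On the rate of convergence of empirical measures in $\infty$-transportation distance. \emph{Canad. J. Math.}, 67:1358--1383, 2015.

\bibitem{JP} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 11:286--295, 1983.

\bibitem{JR} H.~Jylh\"a and T.~Rajala. $L^\infty$ estimates in optimal mass transportation. \emph{J. Funct. Anal.}, 270:4297--4321, 2016.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LS} T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 9:161--187, 1989.

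\bibitem{PZ} R.~Pathak and N.~Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

\bibitem{shor} P.~W. Shor. The average-case analysis of some on-line algorithms for bin packing. \emph{Combinatorica}, 6:179--200, 1986.

\bibitem{SY} P.~W. Shor and J.~E. Yukich. Minimax grid matching and empirical measures. \emph{Ann. Probab.}, 19:1338--1348, 1991.

\bibitem{talagrand} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, second edition, 2021.

\bibitem{zadik} I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

\end{thebibliography}

\end{document}
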